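# Limits of Simultaneous Optimality in Optimal Transport with Scoring Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesenti and Vanduffel showed that, for many elicitable risk functionals, the comonotonic coupling solves the Monge–Kantorovich problem for all consistent scores at once. We study how much of this survives when the outcome is known only through a predictive distribution. Throughout, distributions have bounded support and scores are mixtures of elementary scores.

For the coherent $\alpha$-expectile with odds $\kappa=\alpha/(1-\alpha)$, coupling comonotonically with the expectile can miss the optimum by a factor $\kappa$. The best factor that a deterministic assignment can guarantee for all scores is exactly $\sqrt\kappa$, and no coupling can guarantee less than $(1+\sqrt\kappa)/2$. For a convex shortfall risk measure, a finite factor exists if and only if the loss function is comparable to that of the mean or of an entropic risk measure. Only the mean and the entropic risk measures have factor one in this class. For quantiles we find the exact factors for both assignments and couplings.

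**Key words.** Optimal transport, scoring functions, elicitability, comonotonicity, expectiles, shortfall risk measures, lower bounds

## 1. Introduction

Pesenti and Vanduffel [13] use a consistent scoring function $S$ as the cost in the Monge–Kantorovich (MK) problem. An elicitable functional has infinitely many consistent scores, and hence infinitely many MK divergences. They find that for the mean, quantiles, expectiles and the entropic risk measure, the comonotonic coupling is optimal for all of these scores simultaneously. The user therefore need not choose a score.

An MK divergence is the smallest expected score $\mathbb E[S(Z,Y)]$ of a forecast $Z$ that has a prescribed distribution and may depend on the outcome $Y$ itself. Scores, however, are designed for forecasters who see only a signal about $Y$. A bank that distributes fixed amounts of capital among portfolios knows their loss distributions, but not their losses. It is thus natural to try to improve the results of [13] to imperfect information, by making the forecast comonotonic with the conditional risk measure.

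We show that this improvement fails, even if any other coupling is allowed, and we measure the failure. Call a coupling $K$-optimal if, for every score, it is within a factor $K$ of the optimum for that score. For bounded outcomes and the scores of Section 2.1, the worst-case factors are as follows, where $\kappa=\alpha/(1-\alpha)$.

| Functional | Comonotonic with the functional | Best assignment | Best coupling |
|---|---|---|---|
| mean, entropic | $1$ | $1$ | $1$ |
| $\alpha$-quantile | $1+\frac1{\min(\alpha,1-\alpha)}$ | $1+\frac1{\sqrt{\alpha(1-\alpha)}}$ | $1+\frac1{2\sqrt{\alpha(1-\alpha)}}$ |
| $\alpha$-expectile, $\alpha\ge\frac12$ | $\kappa$ | $\sqrt\kappa$ | in $\big[\frac{1+\sqrt\kappa}2,\sqrt\kappa\big]$ |

The last entry is determined only up to a factor less than two. Among rules that sort by a possibly randomised index of the predictive distribution, we show that it is exactly $\sqrt\kappa$.

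For convex shortfall risk measures, we prove that the best factor is polynomially equivalent to a multiplicative distance from the loss function to the entropic family. It is infinite already for the loss function $x+x_+^2$. The lower bounds for arbitrary couplings all come from one sure outcome and one uncertain outcome. For every functional in our framework with a continuous identification function, such examples determine the best assignment factor up to a square.

The case of the mean is essentially known. For the squared error, Freirich, Michaeli and Meir [8] and Le Gouic, Loubes and Rigollet [10] reduce prediction under distributional constraints to transport of the conditional mean. Subsequent work on the divergences of [13], such as [11], concerns robust optimisation and retains the original transport problem. We rely on the mixture representations of Ehm et al. [6]. Our constants for the median, 3 and 2, also appear in metric social choice [1, 2], and our randomised quantile rule is a weighted version of the proportional-to-squares rule of [12, 2]. We are not aware of published bounds of the above kind that hold simultaneously over the consistent scores.

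Section 2 formulates the problem and proves the general bounds. Section 3 treats the individual functionals. Section 4 gives applications to capital allocation.

## 2. Monge–Kantorovich problems under partial information

### 2.1. Elicitability and elementary scores

Let $\mathcal M$ be the set of distribution functions with bounded support, and write $\breve F$ for the left-continuous quantile function of $F$. A score $S$ is *consistent* for a functional $T$ if $T(F)$ minimises $z\mapsto\int S(z,y)\,dF(y)$ for all $F\in\mathcal M$; see [9].

An *identification function* is here a measurable, locally bounded function $V(\theta,y)$ that is non-decreasing in $y$, non-negative for $y>\theta$, and non-positive for $y\le\theta$. Its *elementary scores* are
$$S_\theta(z,y):=V(\theta,y)_+\,\mathbf 1_{\{z\le\theta\}}+V(\theta,y)_-\,\mathbf 1_{\{z>\theta\}},$$
where $v_\pm=\max(\pm v,0)$. We denote by $\mathbb S(V)$ the class of mixtures $\int S_\theta\,dH(\theta)$, with $H$ a non-negative Radon measure. We use three examples.

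1. **Quantiles:** $V(\theta,y)=\mathbf 1_{\{y>\theta\}}-(1-\alpha)$.
2. **Expectiles:** $V(\theta,y)=\kappa(y-\theta)_+-(\theta-y)_+$, with $\kappa=\alpha/(1-\alpha)$.
3. **Shortfall risk measures:** $V(\theta,y)=\ell(y-\theta)$, where $\ell$ is continuous and non-decreasing, and $\ell(x)$ has the sign of $x$.

In each case the functional is $T(F)=\inf\{\theta:\int V(\theta,y)\,dF(y)\le0\}$. The integral is positive for $\theta<T(F)$ and non-positive otherwise, so every score in $\mathbb S(V)$ is consistent.

By [6, Theorems 1a and 1b], the first class contains every score
$$(\mathbf 1_{\{y<z\}}-\alpha)\big(g(z)-g(y)\big)$$
with $g$ non-decreasing and left-continuous. The second contains every score
$$|\mathbf 1_{\{y<z\}}-\alpha|\,\big(\phi(y)-\phi(z)-\phi'(z)(y-z)\big)$$
with $\phi$ convex and $\phi'$ its left derivative. Up to these conventions, they are the classes used in [13]. In the third example, Lebesgue measure gives the shortfall score $\int_0^{y-z}\ell(s)\,ds$ of [13].

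### 2.2. Simultaneous ratios

A *problem* consists of:

- a signal $X\sim\mu$ in a standard Borel space;
- a measurable family of predictive distributions $F_x$, supported in a common bounded interval;
- a target distribution $G\in\mathcal M$.

A *coupling* is a forecast $Z\sim G$ defined jointly with $X$. Given $(X,Z)$, the outcome $Y$ has distribution $F_X$. We set
$$\mathscr S(\mu,G):=\inf_Z\mathbb E[S(Z,Y)].$$
Under perfect information, $F_x=\delta_x$, this is the MK divergence of [13].

In an *assignment problem*, $\mu$ and $G$ are each uniform on $n$ points. An *assignment* is a bijection between these points.

**Definition 2.1 (Simultaneous ratios).** Let $K\ge1$. A coupling is *$K$-optimal* if
$$\mathbb E[S(Z,Y)]\le K\,\mathscr S(\mu,G)\qquad\text{for all }S\in\mathbb S(V).$$
We write $K_{\rm c}(V)$ for the infimum of those $K$ for which every problem has a $K$-optimal coupling. We write $K_{\rm a}(V)$ for the infimum of those $K$ for which every assignment problem has a $K$-optimal assignment. As usual, $\inf\emptyset=\infty$.

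The coupling in this definition may depend on the entire problem. Our upper bounds use simpler rules.

**Definition 2.2 (Index rule).** An *index rule* draws a real index $W$ from a law that depends measurably on $F_X$ alone. It breaks ties with an independent uniform variable $\xi$, and sets
$$Z=\breve G(U),\qquad U=(1-\xi)F_W(W-)+\xi F_W(W).$$
Its *ratio* is the infimum of those $K$ for which it is $K$-optimal in every problem.

The variable $U$ is uniform, and $Z$ is comonotonic with $W$.

Define the costs of forecasting below and above a threshold by
$$u_\theta(F):=\int V(\theta,y)_+\,dF(y),\qquad d_\theta(F):=\int V(\theta,y)_-\,dF(y).$$
The expected elementary score is
$$C_\theta(Z):=\mathbb E\big[u_\theta(F_X)\mathbf 1_{\{Z\le\theta\}}+d_\theta(F_X)\mathbf 1_{\{Z>\theta\}}\big].$$
A coupling $Z$ is $K$-optimal if and only if $C_\theta(Z)\le K\,C_\theta(Z')$ for all $\theta$ and all couplings $Z'$. One direction follows by integrating against $H$, and the other by taking $H=\delta_\theta$.

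Finally, let
$$c_\theta(F,F'):=d_\theta(F)+u_\theta(F').$$
This is the cost of placing $F$ above the threshold and $F'$ below it.

**Lemma 2.3 (Pairwise criterion).** Let $K\ge1$, and let $W$ be a measurable functional such that, for the predictive distributions of a problem,
$$W(F)\ge W(F')\quad\Longrightarrow\quad c_\theta(F,F')\le K\,c_\theta(F',F)\ \text{ for all }\theta.\tag{2.1}$$
Then every coupling that is comonotonic with $W(F_X)$ is $K$-optimal.

*Proof.* Realise such a coupling $Z$ and a competitor $Z'$ together with the same $X$. The events $E=\{Z'\le\theta<Z\}$ and $E'=\{Z\le\theta<Z'\}$ have equal probability. Outside their union, the two forecasts incur the same cost, so we may assume that this probability is positive.

Draw $X_1$ and $X_2$ independently from the laws of $X$ given $E$ and given $E'$. By comonotonicity, $W(F_{X_1})\ge W(F_{X_2})$ almost surely. Taking expectations in (2.1) and multiplying by $\mathbb P(E)$ gives
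$$\mathbb E\big[d_\theta(F_X)\mathbf 1_E+u_\theta(F_X)\mathbf 1_{E'}\big]\le K\,\mathbb E\big[u_\theta(F_X)\mathbf 1_E+d_\theta(F_X)\mathbf 1_{E'}\big].$$
Adding the common cost yields $C_\theta(Z)\le K\,C_\theta(Z')$. ∎

With $W(\delta_x)=x$, condition (2.1) holds for $K=1$. This is the simultaneous optimality found in [13].

### 2.3. Lower bounds from two signals

**Definition 2.4 (Conflict).** For $r\ge1$, the distributions $F,F'\in\mathcal M$ are in *$r$-conflict* if there are thresholds $\theta,\theta'$ with
$$c_\theta(F,F')>r\,c_\theta(F',F)\qquad\text{and}\qquad c_{\theta'}(F',F)>r\,c_{\theta'}(F,F').$$
Let $R(V)$ be the supremum of those $r$ for which some $F\in\mathcal M$ is in $r$-conflict with a point mass. If there is no such $r$, set $R(V)=1$.

The inequalities are strict. Hence, if $R=R(V)$ is finite, no distribution is in $R$-conflict with a point mass.

**Theorem 2.5 (Two signals).** For every identification function $V$,
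$$K_{\rm a}(V)\ge R(V)\qquad\text{and}\qquad K_{\rm c}(V)\ge\tfrac12\big(1+R(V)\big).$$
If $V$ is continuous, then both ratios are at most $R(V)^2$.

*Proof.* Let $F,F'$ be in $r$-conflict. Take them as the predictive distributions of two equally likely signals. Let $G$ be uniform on two points $z_\pm$ with $z_-<\theta,\theta'<z_+$. A coupling is determined by the conditional probability $q$ that $F$ receives $z_+$, and
$$2C_t(Z)=q\,c_t(F,F')+(1-q)\,c_t(F',F),\qquad t\in\{\theta,\theta'\}.$$
If $q\ge\frac12$, the cost at $\theta$ exceeds $(1+r)/2$ times that of $q=0$. If $q\le\frac12$, the cost at $\theta'$ exceeds $(1+r)/2$ times that of $q=1$. For $q\in\{0,1\}$ the factor is $r$. This proves the lower bounds.

Now let $V$ be continuous and $R=R(V)<\infty$. Fix a compact interval $I$ containing the supports of all predictive distributions. For $F$ supported in $I$, define
$$\begin{aligned}I_-(F)&:=\{w\in I: c_\theta(F,\delta_w)\le R\,c_\theta(\delta_w,F)\text{ for all }\theta\},\\ I_+(F)&:=\{w\in I: c_\theta(\delta_w,F)\le R\,c_\theta(F,\delta_w)\text{ for all }\theta\}.\end{aligned}$$
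Since $V$ is continuous and non-decreasing in $y$, these are closed intervals containing the left and the right endpoint of $I$, respectively. They cover $I$ because there is no $R$-conflict. Thus $W(F):=\max I_-(F)$ lies in both. The functional $W$ is measurable, as it suffices to check rational $\theta$.

Suppose that $W(F)\ge W(F')=:w$, so that $w\in I_-(F)\cap I_+(F')$. Fix $\theta$. Write $u,d$ and $u',d'$ for the costs of $F$ and $F'$, and put $v=V(\theta,w)$. Then
$$d+v_+\le R(u+v_-),\qquad u'+v_-\le R(d'+v_+).$$
If $v\ge0$, then $d+u'\le R(d+v_+)+Rd'\le R^2u+Rd'$. If $v<0$, then $d+u'\le Ru+R(u'+v_-)\le Ru+R^2d'$. Lemma 2.3 therefore applies with $K=R^2$. In an assignment problem, sorting by $W$ gives a comonotonic assignment. ∎

**Remark 2.6.** The lower bounds do not depend on the degeneracy of elementary scores. In every conflict used below, the costs are continuous at $\theta$ and $\theta'$. We may therefore replace $\delta_\theta$ and $\delta_{\theta'}$ by Gaussian mixing measures of small variance, and the strict inequalities persist.

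## 3. Simultaneous ratios of elicitable risk functionals

### 3.1. Bregman and entropic scores

Let $\ell_0(x):=x$ and $\ell_\gamma(x):=(e^{\gamma x}-1)/\gamma$ for $\gamma>0$. The corresponding shortfall risk measures are the mean $T^0$ and the entropic risk measure $T^\gamma(F)=\gamma^{-1}\log\int e^{\gamma y}\,dF(y)$.

**Proposition 3.1 (Entropic scores).** For $V(\theta,y)=\ell_\gamma(y-\theta)$ with $\gamma\ge0$, the index $T^\gamma$ satisfies (2.1) with $K=1$.

*Proof.* We have
$$c_\theta(F',F)-c_\theta(F,F')=\ell_\gamma\big(T^\gamma(F)-\theta\big)-\ell_\gamma\big(T^\gamma(F')-\theta\big),$$
and $\ell_\gamma$ is increasing. ∎

### 3.2. Quantile scores

**Theorem 3.2 (Ratios for quantile scores).** Let $V$ identify the $\alpha$-quantile, $\alpha\in(0,1)$, and put $\beta=1-\alpha$.

(i) For $a\in(0,1)$, the index $\breve F(a)$ has ratio
$$1+\max\Big\{\frac{a}{\alpha(1-a)},\ \frac{1-a}{\beta a}\Big\}.$$

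(ii) $K_{\rm a}(V)=1+1/\sqrt{\alpha\beta}$. This is attained by sorting according to $\breve F(a)$ with $a/(1-a)=\sqrt{\alpha/\beta}$.

(iii) $K_{\rm c}(V)=1+1/(2\sqrt{\alpha\beta})$. This is attained by the index rule with
$$\mathbb P(W>\theta\mid X)=h\big(1-F_X(\theta)\big),\qquad h(p)=\frac{\alpha p^2}{\alpha p^2+\beta(1-p)^2}.$$

*Proof.* Consider any index with $\mathbb P(W>\theta\mid X)=h(1-F_X(\theta))$, where $h$ satisfies, for some $k\ge0$,
$$(1-p)\,h(p)\le k\,\alpha p,\qquad p\,\big(1-h(p)\big)\le k\,\beta(1-p),\qquad p\in[0,1].\tag{3.1}$$
Let $Z$ be comonotonic with $W$. Realise a competitor $Z'$ so that it is conditionally independent of $(W,Z)$ given $X$. Fix $\theta$ and put $p=1-F_X(\theta)$, so that $u_\theta(F_X)=\alpha p$ and $d_\theta(F_X)=\beta(1-p)$. Since $Z$ and $Z'$ have the same law, every constant $t$ satisfies
$$C_\theta(Z)-C_\theta(Z')=\mathbb E\big[(t-p)(\mathbf 1_{\{Z>\theta\}}-\mathbf 1_{\{Z'>\theta\}})\big].$$

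By comonotonicity, one of the events $\{Z>\theta\}$ and $\{W>\theta\}$ contains the other, up to a null set. If $\{Z>\theta\}\subseteq\{W>\theta\}$, take $t=1$. The difference is then at most
$$\mathbb E\big[(1-p)\mathbf 1_{\{W>\theta,\,Z'\le\theta\}}\big]=\mathbb E\big[(1-p)h(p)\mathbf 1_{\{Z'\le\theta\}}\big]\le k\,C_\theta(Z').$$
Otherwise take $t=0$. The difference is then at most
$$\mathbb E\big[p\,\mathbf 1_{\{W\le\theta,\,Z'>\theta\}}\big]=\mathbb E\big[p(1-h(p))\mathbf 1_{\{Z'>\theta\}}\big]\le k\,C_\theta(Z').$$
Hence $Z$ is $(1+k)$-optimal.

The index $\breve F(a)$ corresponds to $h(p)=\mathbf 1_{\{p>1-a\}}$, which gives the upper bounds in (i) and (ii). For the function $h$ in (iii), both inequalities in (3.1) hold with $k=1/(2\sqrt{\alpha\beta})$, because
$$\alpha p^2+\beta(1-p)^2\ge2\sqrt{\alpha\beta}\,p(1-p).$$

For the lower bounds, let $F=(1-p)\delta_{-1}+p\,\delta_1$ and $F'=\delta_0$. Then
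$$\frac{c_{-1/2}(F,F')}{c_{-1/2}(F',F)}=1+\frac{1-p}{\alpha p},\qquad\frac{c_{1/2}(F',F)}{c_{1/2}(F,F')}=1+\frac{p}{\beta(1-p)}.$$
The $a$-quantile ranks $F$ above $F'$ if $p>1-a$, and below it if $p=1-a$. Taking $p\downarrow1-a$ and $p=1-a$ completes (i). For $p/(1-p)=\sqrt{\beta/\alpha}$, both quotients equal $1+1/\sqrt{\alpha\beta}$. Theorem 2.5 then completes (ii) and (iii). ∎

### 3.3. Expectile scores

Under the usual regularity assumptions, the expectiles with $\alpha\ge\frac12$ are the only elicitable law-invariant coherent risk measures [14, 3]. We parametrise them by their odds. For $\lambda\ge1$, let $e_\lambda(F)$ be the unique zero of
$$\theta\mapsto\int\big(\lambda(y-\theta)_+-(\theta-y)_+\big)\,dF(y).\tag{3.2}$$
The $\alpha$-expectile is $e_\kappa$.

**Theorem 3.3 (Ratios for expectile scores).** Let $V$ identify the $\alpha$-expectile, $\alpha\in[\frac12,1)$, and put $\kappa=\alpha/(1-\alpha)$.

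(i) For $\lambda\in[1,\kappa]$, the index $e_\lambda$ has ratio $\max\{\lambda,\kappa/\lambda\}$.

(ii) $K_{\rm a}(V)=\sqrt\kappa$, and $\frac12(1+\sqrt\kappa)\le K_{\rm c}(V)\le\sqrt\kappa$.

(iii) Every index rule, randomised or not, has ratio at least $\sqrt\kappa$.

In the worst case, sorting by the expectile that the scores elicit is thus no better than sorting by the mean. The expectile with odds $\sqrt\kappa$ is an optimal index. In contrast with quantiles, randomising the index does not help.

*Proof.* We first verify (2.1) for $W=e_\lambda$ and $K=\max\{\lambda,\kappa/\lambda\}$. Fix $\theta$ and put
$$P=\int(y-\theta)_+\,dF(y),\qquad N=\int(\theta-y)_+\,dF(y),\qquad g=\lambda P-N,\qquad w=e_\lambda(F).$$
Use primes for the same quantities of $F'$, and assume $w\ge w'$. We must show that
$$N+\kappa P'\le K(\kappa P+N').\tag{3.3}$$
The difference quotients of (3.2) lie in $[-\lambda,-1]$. Hence $g$ lies between $w-\theta$ and $\lambda(w-\theta)$, and likewise for $g'$.

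If $w\ge\theta$, then $g'\le\lambda(w'-\theta)_+\le\lambda(w-\theta)\le\lambda g$. Multiplying by $\kappa/\lambda$ and rearranging gives
$$\kappa N+\kappa P'\le\lambda\,\kappa P+\tfrac\kappa\lambda N',$$
which implies (3.3).

If $w<\theta$, then $g\ge\lambda(w-\theta)\ge\lambda(w'-\theta)\ge\lambda g'$, that is,
$$N+\lambda^2P'\le\lambda(P+N').$$
Multiplying by $\max\{1,\kappa/\lambda^2\}$ gives $N+\kappa P'\le K(P+N')$, and (3.3) follows again. Lemma 2.3 now gives the upper bound in (i). The choice $\lambda=\sqrt\kappa$ gives those in (ii).

For the lower bounds, take $b>0$, $p\in(0,1)$ and
$$F=p\,\delta_1+(1-p)\,\delta_{-b/(1-p)},\qquad F'=\delta_0.$$
Then
$$c_0(F,F')=b,\qquad c_0(F',F)=\kappa p,\qquad c_1(F,F')=b+1-p,\qquad c_1(F',F)=1.\tag{3.4}$$
The sign of $e_\lambda(F)$ is that of $\lambda p-b$. If $b<\lambda p$, the index ranks $F$ higher and loses a factor of at least $b$ at $\theta=1$. If $b>\lambda p$, it ranks $F'$ higher and loses the factor $\kappa p/b$ at $\theta=0$. Letting $b\to\lambda p$ from either side, and then $p\to1$, proves (i).

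With $b=\sqrt\kappa$ and $p\to1$, (3.4) gives $R(V)\ge\sqrt\kappa$. Theorem 2.5 then proves (ii).

For (iii), keep $b=\sqrt\kappa$, and fix $p$ and $\varepsilon\in(0,1)$. Order the pairs $(W,\xi)$ lexicographically. Their laws under $F$ and under $F'$ have no atoms. There is therefore an upper set $J$ whose probabilities $q$ under $F$ and $q'$ under $F'$ satisfy $q+q'=\varepsilon$.

Give the two signals probabilities $m,m'>0$, chosen below. Let $G$ put mass $mq+m'q'$ at $2$ and the remaining mass at $-1$. The rule then issues the forecast $2$ exactly on $J$, up to a null set.

- If $q>0$, choose $mq=m'(1-q')$. The mass at $2$ equals $m'$, so a competitor can give this forecast exactly to $F'$. At $\theta=1$ the competitor pays $m'$. The rule pays at least $mqb\ge m'(1-\varepsilon)\sqrt\kappa$.
- If $q=0$, choose $m=m'q'$. The mass at $2$ equals $m$, so a competitor can give this forecast exactly to $F$. At $\theta=0$ the competitor pays $m\sqrt\kappa$. The rule pays $m\kappa p$.

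The ratio of the rule is thus at least $\min\{1-\varepsilon,p\}\sqrt\kappa$. Letting $\varepsilon\to0$ and $p\to1$ proves (iii). ∎

We do not know the exact value of $K_{\rm c}(V)$ for $\kappa>1$. By (iii), any improvement on $\sqrt\kappa$ would require more than an index rule.

### 3.4. Scores of convex risk measures

Under regularity assumptions, elicitable law-invariant convex risk measures are shortfall risk measures with a convex loss function [3, 5]; see [7] for background. Let $\ell\colon\mathbb R\to\mathbb R$ be convex and non-decreasing, with $\ell(x)$ having the sign of $x$. We measure its distance from the entropic family by
$$\Delta(\ell):=\inf_{\gamma\ge0}\ \frac{\sup_{x\ne0}\ell(x)/\ell_\gamma(x)}{\inf_{x\ne0}\ell(x)/\ell_\gamma(x)}\ \in[1,\infty].$$

**Theorem 3.4 (Convex risk measures).** Let $\ell$ be as above, $V(\theta,y)=\ell(y-\theta)$ and $\Delta=\Delta(\ell)$. Then
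$$\Big(\frac{\Delta}{33}\Big)^{1/11}\le K_{\rm a}(V)\le\Delta,\qquad\frac12+\frac12\Big(\frac{\Delta}{33}\Big)^{1/11}\le K_{\rm c}(V)\le\Delta.\tag{3.5}$$
Moreover:

(i) Each ratio is finite if and only if $\ell/\ell_\gamma$ is bounded and bounded away from zero for some $\gamma\ge0$.

(ii) Each ratio equals $1$ if and only if $\ell$ is a positive multiple of some $\ell_\gamma$.

(iii) If $\ell$ is Lipschitz, then $(\Delta/33)^{1/11}$ may be replaced by $\sqrt\Delta$ in (3.5).

*Proof.* Suppose that $0<a\le\ell/\ell_\gamma\le b$. Each cost $c_\theta$ for $\ell$ then lies between $a$ and $b$ times the corresponding cost for $\ell_\gamma$. By Proposition 3.1, the index $T^\gamma$ satisfies (2.1) with $K=b/a$. This proves the upper bounds.

By Theorem 2.5, it remains to bound $\Delta$ in terms of $R=R(V)$, which we may assume finite, and to examine the case $R=1$.

Convexity gives $\ell'(0+)\ge-\ell(-1)>0$, so we normalise to $\ell'(0+)=1$. For $x>0$ put
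$$A(x)=\ell(x),\qquad B(x)=-\ell(-x),\qquad\rho(x)=A(x)/B(x).$$
Both $A$ and $B$ are non-decreasing, and $0<B(x)\le x\le A(x)$.

*Step 1: an approximate functional equation.* For $x,t,o>0$, let $F=(\delta_{-t}+o\,\delta_x)/(1+o)$ and $F'=\delta_0$. After multiplication by $1+o$, the costs are:

| | $c_\theta(F,F')$ | $c_\theta(F',F)$ |
|---|---|---|
| $\theta=0$ | $B(t)$ | $o\,A(x)$ |
| $\theta=-t$ | $(1+o)A(t)$ | $o\,A(x+t)$ |

Since $F$ and $F'$ are not in $R$-conflict,
$$\begin{aligned}o>R\,B(t)/A(x)\quad&\Longrightarrow\quad(1+1/o)\,A(t)\le R\,A(x+t),\\ o<B(t)/\big(R\,A(x)\big)\quad&\Longrightarrow\quad A(x+t)\le R\,(1+1/o)\,A(t).\end{aligned}$$
Let $o$ tend to the boundary value in each implication. As $R\ge1$, we obtain
$$R^{-2}\le\frac{A(x+t)}{A(t)+\rho(t)A(x)}\le R^2.\tag{3.6}$$
The denominator equals $A(x)A(t)\big(1/A(x)+1/B(t)\big)$, and the numerator is symmetric in $x$ and $t$. Consequently,
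$$\frac1{A(x)}+\frac1{B(t)}\le R^4\Big(\frac1{A(t)}+\frac1{B(x)}\Big).\tag{3.7}$$

*Step 2: the entropic parameter.* Put $\gamma=\limsup_{x\to\infty}x^{-1}\log A(x)\ge0$. Fix $t>0$. Since $A(x)\to\infty$, (3.6) shows that all limit points of $A(x+t)/A(x)$, as $x\to\infty$, lie in $[R^{-2}\rho(t),R^2\rho(t)]$. Monotonicity of $A$ gives $\gamma t=\limsup_nn^{-1}\log A(nt)$. By telescoping, $\gamma$ is finite and
$$R^{-2}e^{\gamma t}\le\rho(t)\le R^2e^{\gamma t},\qquad t>0.\tag{3.8}$$

*Step 3: the case $\gamma=0$.* Here $\rho\le R^2$. The function $\ell(x)/x$ is non-decreasing, so the quotient of its supremum and infimum is $\lim_{t\to\infty}\rho(t)$. Hence $\Delta\le R^2$, and $\ell$ is linear if $R=1$. A Lipschitz $\ell$ has $\gamma=0$, which proves (iii).

*Step 4: the case $\gamma>0$.* Let $t_0=\gamma^{-1}\log(2R^6)$, and note that $t_0\le3R/\gamma$. By (3.8), $A(t_0)\ge2R^4B(t_0)$. Inserting $t=t_0$ in (3.7) therefore gives, for all $x>0$,
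$$B(x)\le2R^4B(t_0)\le2R^4t_0\le6R^5/\gamma.$$
Put $m=\min\{x,1/\gamma\}$. Together with $B(x)\le x$, the last bound yields $B(x)\le6R^5m$. In the other direction, (3.8) gives
$$B(x)\ge B(m)=\frac{A(m)}{\rho(m)}\ge\frac{m}{eR^2}.$$
The function $B_\gamma(x):=-\ell_\gamma(-x)=(1-e^{-\gamma x})/\gamma$ lies between $m/2$ and $m$. Thus
$$\frac1{eR^2}\le\frac{B(x)}{B_\gamma(x)}\le12R^5.$$
Since $\ell_\gamma(x)=e^{\gamma x}B_\gamma(x)$ and $A=\rho B$, another use of (3.8) gives
$$\frac1{eR^4}\le\frac{A(x)}{\ell_\gamma(x)}\le12R^7.$$
Hence $\Delta\le12eR^{11}\le33R^{11}$. This proves (3.5) and (i).

Finally, let $R=1$ and $\gamma>0$. Then (3.8) gives $A(t)=e^{\gamma t}B(t)$. By symmetry, (3.7) is an equality, so
$$\frac1{B(t)}-\frac1{A(t)}=\frac{1-e^{-\gamma t}}{B(t)}$$
is constant in $t$. Thus $\ell$ is a positive multiple of $\ell_\gamma$. If either ratio equals $1$, then $R=1$ by Theorem 2.5, and (ii) follows. ∎

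The expectile has $\Delta=\kappa$, so by Theorem 3.3 the lower bound on $K_{\rm a}$ in (iii) is sharp.

The loss functions $\ell(x)=x+x_+^2$ and $\ell(x)=\max\{x,-1\}$ both have $\Delta=\infty$. For these convex risk measures, the comonotonic coupling is optimal for every score in $\mathbb S(V)$ under perfect information. Yet for every $K$ there is a problem with two signals in which no coupling is $K$-optimal.

## 4. Applications

### 4.1. Allocating two amounts of capital

Take $\alpha=0.99$, so that $\kappa=99$. One portfolio has the sure loss $0$. Another loses $1$ with probability $0.99$ and gains $1000$ otherwise. The capital amounts $0$ and $2$ are to be allocated, one to each portfolio, and the allocation is judged by an expectile score.

By (3.4), giving the larger amount to the sure portfolio costs $9.801$ times the optimum under $S_0$. Giving it to the uncertain portfolio costs $10.01$ times the optimum under $S_1$. Every randomised allocation loses a factor above $5.4$ under one of these two scores.

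This example is close to the worst possible for assignments. For any number of portfolios with bounded losses, sorting by the expectile at level $\sqrt{99}/(1+\sqrt{99})\approx0.909$ loses at most $\sqrt{99}\approx9.95$. Sorting by the $0.99$-expectile can lose a factor arbitrarily close to $99$.

### 4.2. Forecasts under benchmark constraints

The target distribution is often constrained rather than fixed. Let $\mathcal G\subseteq\mathcal M$ be non-empty. It may, for instance, be defined by a budget or by a Bregman–Wasserstein ball around a benchmark, as in [13, Section 4].

**Corollary 4.1 (Quantile formulation).** For $\alpha$-quantile scores, let $U$ be the uniform variable of the index rule in Theorem 3.2(iii), and put $K=1+1/(2\sqrt{\alpha(1-\alpha)})$. For $\alpha$-expectile scores with $\alpha\ge\frac12$, let $U$ be that of the index $e_{\sqrt\kappa}$, and put $K=\sqrt\kappa$. Then, for every signal as in Section 2.2 and every $S\in\mathbb S(V)$,
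$$\inf_{G\in\mathcal G}\mathbb E\big[S(\breve G(U),Y)\big]\le K\inf_{G\in\mathcal G}\mathscr S(\mu,G).$$
No index rule achieves a smaller constant for all signals, constraints and scores.

*Proof.* The variable $U$ depends on neither $G$ nor $S$. Apply Theorem 3.2 or Theorem 3.3 to each $G\in\mathcal G$ and take infima. For sharpness, let $\mathcal G$ be a singleton and use Theorem 3.2(iii) or Theorem 3.3(iii). ∎
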